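# Minimax Reinforced Risk Prediction With Budget Constraint for Smooth, Noisily Measured Trajectories of Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Monitoring a biomarker improves risk prediction but costs time and money. Current methods for learning when to stop and classify from irregular records rely on working models for the trajectory and the outcome. We show that the optimal rule can be learned without them. The outcome, a discrete baseline covariate, the latent trajectory, the number of visits, and a patient-specific visit density may depend on one another arbitrarily. We assume Hölder smoothness of order $r>1/2$, conditionally independent visits with readings from a known smooth family, outcomes missing at random, and a tail condition on roughness and visit counts. From $n$ patients, the evolving risk is then estimable with squared error of order $n^{-2r/(2r+1)}$, the rate of a single univariate regression. With high probability, the resulting rules meet their budgets and have excess error of order $n^{-r/(2r+1)}$, for any number of decision times. Both rates are minimax, with no logarithmic factors. For bounded roughness, Gaussian noise, and $m$ Poisson visits on average, the effective sample size is $n\exp\{-\Theta(m^{1/(2r+1)})\}$, which gives a phase transition at $m\asymp(\log n)^{2r+1}$. The proofs rest on a new entropy bound for mixtures over a function space. The estimator is not computationally efficient.

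**KEYWORDS:** Classification with reject option; Informative visits; Metric entropy; Minimax rate; Sparse functional data

## 1. Introduction

Patients with a chronic disease such as diabetes accumulate biomarker readings over many years. A longer record supports a better prediction, but waiting delays preventive care and adds to the cost of monitoring. Pan, Laber, Smith, and Zhao (2023) formalized this tradeoff as reinforced risk prediction. At each decision time, a patient is declared high-risk, declared low-risk, or monitored further, subject to a budget on the average cost. They derived the optimal rule by dynamic programming and estimated it through regressions on functional principal component scores.

Their consistency theory requires dense sampling, complete outcomes, and correct logistic and linear working models at every stage. Health records are seldom of this kind. More than a third of the patients in their study had at most six readings, and most outcomes were missing. Moreover, sicker patients may attend more often, and risk may depend on peaks or variability that a linear score does not capture.

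Our goal is to determine whether the optimal rule can be learned from such records without working models. There are two reasons to expect that it cannot. Nonparametric regression on a completely observed curve typically has logarithmic minimax rates (Meister 2016). A record with $m$ irregular visits is a predictor of dimension $2m$, which suggests rates that deteriorate quickly with $m$.

We show that, for smooth trajectories measured with noise, the exponent does not deteriorate at all. Under the conditions of Section 2.1, the class of *all* distributions of the record and the outcome has metric entropy of the same order as a Hölder ball of functions of *one* variable. The optimal rule is therefore learnable at a univariate rate, even when the visit process is informative. The number of visits enters only through the constant. We determine the order of the logarithm of this constant, and so locate the sampling frequency at which uniform learning becomes impossible.

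The problem is related to several lines of work. Trapeznikov and Saligrama (2013) and Qiu, Zheng, and Zhao (2026) learn constrained sequential classifiers from features recorded at common stages. For sparse functional data, the conditional scores of Yao, Müller, and Wang (2005) are derived under normality. Univariate or nearly univariate rates are known for eigenfunctions and covariances (Hall, Müller, and Wang 2006; Cai and Yuan 2010), but second moments do not determine the optimal rule. Minimax theory for prediction from discretely observed curves covers linear models (Yan and Yao 2026), Gaussian classes (Wang et al. 2021), and smooth decision boundaries under a margin condition (arXiv:2612.09337). We impose none of these structures, and our benchmark is the best rule based on the recorded data.

The closest earlier result is that of Delaigle and Meister (2021). They used a Hermite expansion to obtain polynomial rates for the density of a curve observed continuously with added Wiener noise, and our expansion is of the same kind. Bounds for finite-dimensional normal mixtures (Ghosal and van der Vaart 2001; Saha and Guntuboyina 2020) involve a power of $\log n$ that grows with the dimension. To our knowledge, the exact rate for irregular records, the treatment of informative visits, and the phase transition are new.

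Sections 2 and 3 set out the problem and the estimator. Section 4 states the upper and lower bounds, and Section 5 applies them to sparse and increasingly dense designs. Section 6 discusses limitations. Proofs are in Appendices A to D.

## 2. Method: Reinforced Risk Prediction Without Working Models

### 2.1. Notation and Overview

A patient's record is $W=\{Z,(U_j,\widetilde X_j),\,j=1,\dots,N\}$. Here $Z$ is a baseline covariate with finitely many values, $N\ge0$ is the number of visits, and $\widetilde X_j$ is a scalar or vector reading taken at time $U_j\in[0,1]$. Visits are listed in random order. The outcome $Y\in\{0,1\}$ is observed when $O=1$. The data are $n$ independent copies of $(W,O,OY)$.

Each patient has a latent trajectory $\theta:[0,1]\to\Theta\subset\mathbb R^p$ and a positive visit density $g$ on $[0,1]$. Readings come from a known family of positive densities $\varphi(x\mid\vartheta)$, $\vartheta\in\mathbb R^p$, with respect to a measure $\mu$. For the usual model $\widetilde X_j=X(U_j)+\sigma\epsilon_j$, take $\theta(t)=(X(t),\log\sigma)$.

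Fix $r>1/2$. The Hölder norm of a function is the sum of the supremum norms of its derivatives of orders $0,\dots,\lceil r\rceil-1$ and the Hölder constant, of order $r-\lceil r\rceil+1$, of the last of these. We assume the following.

**(A1)** The components of $\theta$, and $\log g$, have finite Hölder norms. Given $(Z,Y,N,\theta,g)$, the pairs $(U_j,\widetilde X_j)$ are independent with density $f(t,x)=g(t)\varphi\{x\mid\theta(t)\}$.

**(A2)** The density $\varphi(x\mid\vartheta)$ is infinitely differentiable in $\vartheta$. For some $\delta_0\in(0,1]$ and every multi-index $\alpha$,
$$\sup_{\vartheta\in\Theta,\ |\delta|\le\delta_0}\int\frac{\{\partial^\alpha\varphi(x\mid\vartheta+\delta)\}^2}{\varphi_-(x\mid\vartheta)}\,d\mu(x)<\infty,$$
where $\varphi_-(x\mid\vartheta)=\inf_{|\delta|\le\delta_0}\varphi(x\mid\vartheta+\delta)$ and $|\delta|$ is the maximum norm.

**(A3)** $O$ is independent of $Y$ given $W$, and $P(O=1\mid W)\ge\pi_0>0$.

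No model is imposed on the joint distribution of $(Z,Y,N,\theta,g)$. In particular, $P(Y=1\mid\theta)$ may be any measurable functional. The number and timing of visits may depend on the trajectory and on the outcome, as in a Cox process. The probability $P(O=1\mid W)$ is unknown and need not be smooth.

Let $\Lambda$ be the smallest positive integer that bounds the Hölder norms in (A1). We call
$$D=(\Lambda^2N)^{1/(2r+1)}+\Lambda^{1/r}$$
the *effective dimension* of a record. For $A\ge1$, let $\mathcal P(A)$ be the class of distributions of $(W,Y)$ that arise from (A1) with
$$E\exp(C_0D)\le A,\tag{1}$$
where $C_0$ is the constant in Theorem 1. Unless stated otherwise, the constants $C,C_0,C_1,\dots$ depend only on $r$, $\varphi$, $\Theta$, $\pi_0$, and the number of values of $Z$. The value of $C$ may change from line to line.

### 2.2. The Optimal Sequential Decision Rule

Let $0=t_0<\dots<t_K=1$ be the decision times, and let $\mathcal S_k$ consist of $Z$ and the visits up to time $t_k$. At time $t_k$, a possibly randomized rule $d$ uses $\mathcal S_k$ to declare 0, declare 1, or continue. It must declare by time $t_K$.

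Waiting from $t_{k-1}$ to $t_k$ costs $c_k\ge0$, in units such that $\sum_kc_k\le1$. A declaration at baseline is free. Write $M(d)$ for the misclassification probability and $\mathcal C(d)$ for the expected cost. For a budget $B\in(0,1]$, define
$$M^*(B)=\inf\{M(d):\mathcal C(d)\le B\},\qquad \mathrm{Reg}_B(d)=\{M(d)-M^*(B)\}_++\{\mathcal C(d)-B\}_+ .$$

Let $\rho_k=P(Y=1\mid\mathcal S_k)$. The backward induction of Pan et al. (2023, Theorem 1), applied to the recorded histories, minimizes $M(d)+\lambda\mathcal C(d)$. It stops when $\rho_k\wedge(1-\rho_k)$ is at most the expected loss from continuing. Both quantities are determined by the distribution $P$ of $(W,Y)$. We therefore estimate $P$ once and use it at all decision times.

## 3. Estimation of the Optimal Sequential Decision Rule

### 3.1. Estimation of the Joint Distribution

Let $h$ denote the Hellinger distance, that is, the $L^2$ distance between square roots of densities. Put
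$$\varepsilon_n=A^{1/(4r+2)}\,n^{-r/(2r+1)},$$
and let $\mathcal Q\subset\mathcal P(A)$ be a smallest $\varepsilon_n$-net in this distance. Each $Q\in\mathcal Q$ has a marginal density $q_Q$ for $W$ and a regression function $\rho_Q(w)=Q(Y=1\mid W=w)$.

- **Step 1.** Using all patients, choose $\widehat q$ among the $q_Q$ to minimize
$$\max_{Q'\in\mathcal Q}\sum_{i=1}^n\frac{\sqrt{q_{Q'}(W_i)}-\sqrt{q_Q(W_i)}}{\sqrt{q_{Q'}(W_i)}+\sqrt{q_Q(W_i)}},$$
with $0/0=0$. This is the rho-estimator of Baraud and Birgé (2018).
- **Step 2.** Choose $\widehat\rho$ among the $\rho_Q$ to minimize $\sum_iO_i\{Y_i-\rho_Q(W_i)\}^2$.

Let $\widehat P$ have marginal density $\widehat q$ and regression function $\widehat\rho$, and put $\widehat\rho_k=\widehat P(Y=1\mid\mathcal S_k)$.

### 3.2. Meeting the Budget

Let $\Delta_n=C_1\varepsilon_n$, with $C_1$ as in Theorem 2. Choose a rule $\widetilde d_B$ that, under $\widehat P$, has cost at most $B$ and error within $\Delta_n$ of the constrained infimum. The estimated rule $\widehat d_B$ follows $\widetilde d_B$ with probability $B/(B+\Delta_n)$ and otherwise declares 0 at baseline.

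## 4. Theoretical Results

The first theorem is the basis for the upper bounds. It shows that mixing arbitrarily over trajectories does not increase the order of the entropy.

**Theorem 1.** *Let $r>1/2$ and assume (A2). There are constants $C_0$ and $C$ such that, for all $A\ge1$ and $\varepsilon>0$, the class $\mathcal P(A)$ has a Hellinger $\varepsilon$-net whose log-cardinality is at most*
$$C\big(\sqrt A/\varepsilon\big)^{1/r}.$$

**Theorem 2.** *Let $r>1/2$, and assume (A1)–(A3) and (1). There is a constant $C_1$ such that, with probability at least $1-3\exp(-n^{1/(2r+1)})$, the following hold simultaneously for all $K$, all decision times, and all costs.*

*(a) For every stopping index $k^*$, with the expectation taken over a new patient,*
$$E(\widehat\rho_{k^*}-\rho_{k^*})^2\le C_1^2A^{1/(2r+1)}\,n^{-2r/(2r+1)}.$$

*(b) For every $B\in(0,1]$,*
$$\mathcal C(\widehat d_B)\le B\qquad\text{and}\qquad M(\widehat d_B)\le M^*(B)+\frac{5C_1}{B}\,A^{1/(4r+2)}\,n^{-r/(2r+1)}.$$

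The lower bounds hold in a simple subclass. For $m\ge1$, let $\mathcal G_m$ consist of the following distributions:

- Visits form a Poisson process of rate $m$, independent of $(X,Y)$.
- Readings are $X(U_j)$ plus independent standard normal noise, and $X$ has Hölder norm at most 1.
- There is no covariate, and all outcomes are observed.

For $c>0$, put
$$\zeta_c(n,m)=\min\bigg[1,\ \Big\{\frac{\exp(c\,m^{1/(2r+1)})}{n}\Big\}^{r/(2r+1)}\bigg].$$

**Theorem 3.** *Fix $\tau\in(0,1]$. There is $c>0$, depending only on $r$ and $\tau$, such that the following hold for all $n,m\ge1$.*

*(a) Suppose that waiting until some decision time $t_k\ge\tau$ costs at most $B$. Then all estimators $\widehat d$ and $\widehat\rho_K$ satisfy*
$$\sup_{\mathcal G_m}E\,\mathrm{Reg}_B(\widehat d)\ge c\,\zeta_c(n,m),\qquad\sup_{\mathcal G_m}E(\widehat\rho_K-\rho_K)^2\ge c\,\zeta_c(n,m)^2 .$$

*(b) Let $(t_1,t_2)=(1/2,1)$, $(c_1,c_2)=(0,1)$, and $B=1/2$. Then the first bound in (a) holds even on a subclass of $\mathcal G_m$ whose members have a common, known Bayes classifier at every decision time.*

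*Remark 1.* Theorems 2 and 3 match in $n$. Outcomes that are missing at random affect only the constant, and no inverse probability weights are needed. Pan et al. (2023) left the theory for missing outcomes open. Theorem 3(b) shows that learning when to stop can by itself be as hard as the whole problem.

*Remark 2.* Theorem 1 does not follow from general results on convex hulls. For $r>1/2$, the hull of a set with entropy $\varepsilon^{-1/r}$ can have entropy $\varepsilon^{-2}$, up to logarithms (Carl, Kyrezi, and Pajor 1999). General bounds for analytic images lose part of the exponent (Cohen and DeVore 2016), and hyperbolic cross approximation loses logarithms for each tensor factor (Dũng, Temlyakov, and Ullrich 2018). We retain a smaller set of terms than the hyperbolic cross. The other terms are averages of rank-one tensors, and we control them by a Gaussian comparison of the type used in Chevet's inequality.

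## 5. Applications to Sparse and Dense Designs

Condition (A2) holds for normal, logistic, and Student $t$ errors with fixed degrees of freedom, when the location is arbitrary and the log-scale lies in a compact interval. By invariance, it suffices to check one value of $\vartheta$. Each derivative is bounded by the density times a polynomial, or times a constant for the $t$ family, so the integral is finite for small $\delta_0$. The noise level may thus be unknown, patient-specific, and time-varying. The condition also holds for Bernoulli, Poisson, and multivariate normal readings when $\Theta$ is compact, which covers multiple biomarkers.

**Corollary 1.** *Let $r>1/2$, assume (A1)–(A3), and suppose that $E\exp\{a(\Lambda^2+N)\}\le A'$ for some $a>0$. Then Theorem 2 holds with a finite $A$ that depends only on $a$, $A'$, $r$, and $C_0$.*

Indeed, $D\le(\Lambda^2+N)^{2/(2r+1)}+(\Lambda^2)^{1/(2r)}$, and both powers are less than one. By Fernique's theorem, the condition admits every Gaussian process whose paths have finite Hölder norm. It also admits bounded, Poisson, and negative binomial visit counts.

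**Corollary 2.** *In the setting of Theorem 3(a), let $R(n,m)=\inf_{\widehat d}\sup_{\mathcal G_m}E\,\mathrm{Reg}_B(\widehat d)$. There are positive constants $c$ and $C$, depending only on $r$, $\tau$, and $B$, such that*
$$c\,\zeta_c(n,m)\le R(n,m)\le C\,\zeta_C(n,m)\qquad\text{for all }n,m\ge1.$$
*Consequently, as $n\to\infty$:*

- *$R\asymp n^{-r/(2r+1)}$ if $m$ is bounded;*
- *$R=n^{-r/(2r+1)+o(1)}$ if $m=o\{(\log n)^{2r+1}\}$;*
- *$R\to0$ polynomially fast if $m/(\log n)^{2r+1}$ is at most a sufficiently small constant;*
- *$R$ is bounded away from zero if this ratio is at least a sufficiently large constant.*

For the upper bound, write $\gamma=1/(2r+1)$. In $\mathcal G_m$ we have $\Lambda=1$ and $Ee^{N-2m}\le1$. Since
$$C_0D\le C_0\{1+(2m)^\gamma+(N-2m)_+^\gamma\}\le Cm^\gamma+(N-2m)_+,$$
Theorem 2 applies with $A=\exp(Cm^\gamma)$. Its exceptional event contributes at most $6\exp(-n^\gamma)$ to the expected regret. The lower bound is Theorem 3(a).

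The transition concerns regret. More frequent visits improve the optimal rule, until it can use more features of the trajectory than $n$ patients can reveal.

## 6. Discussion

Under (A1)–(A3) and a tail condition, the optimal budget-constrained rule can be learned at a univariate rate. Normality of the trajectory, a link function, linear continuation values, and noninformative visits are all unnecessary for this rate.

The results have several limitations. The estimator searches a large net and uses $r$, $A$, and $\pi_0$, so it establishes what is attainable without giving a practical algorithm. We report no numerical experiments. The constants in the exponents of Corollary 2 are not matched. We do not cover continuous baseline covariates, visits triggered by the noise in earlier readings, or missingness that depends on the latent trajectory beyond the record. The most useful next step would be a tractable estimator with the same guarantee, for which nonparametric maximum likelihood over trajectories is a natural candidate.

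## Appendix A. Convex Hulls of Exponential Vectors

We use two standard facts about centered Gaussian processes (Vershynin 2018, Theorems 7.2.11 and 7.4.1). By the Sudakov–Fernique inequality, a process with smaller $L^2$ increments has a smaller expected supremum. By Sudakov's inequality, if $T$ variables are pairwise $\delta$-separated in $L^2$, then $\delta\sqrt{\log T}$ is at most a universal constant times their expected maximum.

Let $H_0,H_1,\dots$ be orthogonal subspaces of a real Hilbert space, with finite dimensions $n_\ell$. Choose an orthonormal basis of each. For $v=\sum_\ell v_\ell$ with $v_\ell\in H_\ell$, define
$$\Gamma(v)=\big(v^\alpha/\sqrt{\alpha!}\big)_\alpha ,$$
where $v^\alpha$ runs over all monomials in the coordinates of $v$. Then $\langle\Gamma(v),\Gamma(v')\rangle=\exp\langle v,v'\rangle$.

**Lemma 1.** *Let $r>1/2$ and $D\ge1$. Suppose that $n_\ell\le D2^\ell$, and let $\mathcal E=\{v:\|v_\ell\|\le\sqrt D\,2^{-r\ell}\text{ for all }\ell\}$. For every $\varepsilon>0$, each subset of the closed convex hull $\mathcal K$ of $\Gamma(\mathcal E)$ contains an $\varepsilon$-net of log-cardinality at most $e^{CD}\varepsilon^{-1/r}$. Here $C$ depends only on $r$.*

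*Proof.* **Step 1: one block.** Group the monomials by their degrees $\beta=(\beta_0,\beta_1,\dots)$ in the subspaces $H_\ell$. Let $d_\beta$ be the number of monomials in block $\beta$, and let $\Gamma_\beta$ be the corresponding part of $\Gamma$. Put
$$|\beta|=\sum_\ell\beta_\ell,\qquad[\beta]=\sum_\ell(\ell+1)\beta_\ell,\qquad b_\beta=\prod_\ell\frac{(\sqrt D\,2^{-r\ell})^{\beta_\ell}}{\sqrt{\beta_\ell!}} .$$
By the multinomial theorem, $\Gamma_\beta(v)$ has the same inner products as $\bigotimes_\ell v_\ell^{\otimes\beta_\ell}/\sqrt{\beta_\ell!}$.

Fix $\beta\ne0$, and let $\ell$ be its highest occupied level. Write $v_j=\sqrt D\,2^{-rj}u_j$ with $\|u_j\|\le1$. Changing one tensor factor at a time gives
$$\|\Gamma_\beta(v)-\Gamma_\beta(v')\|\le|\beta|\,b_\beta\Big(\sum_{j\le\ell}\|u_j-u_j'\|^2\Big)^{1/2}.$$
Let the $G_\beta$ be independent standard normal vectors in the blocks. The Sudakov–Fernique inequality yields
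$$w_\beta:=E\sup_{v\in\mathcal E}\langle G_\beta,\Gamma_\beta(v)\rangle\le|\beta|\,b_\beta\sum_{j\le\ell}\sqrt{n_j}\le4|\beta|\,b_\beta\sqrt{D2^\ell}.$$
Obtain $\beta'$ from $\beta$ by lowering $\beta_\ell$ by one. The pair $(\ell,\beta')$ determines $\beta$. Since $b_\beta\le\sqrt D\,2^{-r\ell}b_{\beta'}$ and $|\beta|\le2^{|\beta'|}$,
$$d_\beta\le D2^\ell d_{\beta'},\qquad w_\beta\le4D\,2^{-(r-1/2)\ell}\,2^{|\beta'|}b_{\beta'} .\tag{2}$$

**Step 2: splitting the blocks.** Fix $\kappa$ with $1<\kappa<r/(r-1/2)$. For real $J\ge0$, call a block *low* if $\beta=0$ or $\ell+\kappa[\beta']\le J$, and *high* otherwise. By (2), the low blocks have total dimension at most
$$1+2D2^J\sum_{\beta'}d_{\beta'}2^{-\kappa[\beta']}=1+2D2^J\prod_j\{1-2^{-\kappa(j+1)}\}^{-n_j}\le e^{CD}2^J.\tag{3}$$
The last inequality uses $n_j\le D2^j$ and $\kappa>1$.

For the high blocks, sum first over $\ell>J-\kappa[\beta']$. This gives
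$$\sum_{\text{high}}w_\beta\le CD\,2^{-(r-1/2)J}\sum_{\beta'}2^{|\beta'|+\kappa(r-1/2)[\beta']}b_{\beta'}=CD\,2^{-(r-1/2)J}\prod_j\sum_{i\ge0}\frac{x_j^i}{\sqrt{i!}},$$
where $x_j=2^{1+\kappa(r-1/2)(j+1)-rj}\sqrt D$. By the choice of $\kappa$, the $x_j$ decrease geometrically. The Cauchy–Schwarz inequality with weights $2^{-i}$ gives
$$\sum_{i\ge0}\frac{x^i}{\sqrt{i!}}\le1+(e^{2x^2}-1)^{1/2}\le\exp(\sqrt2\,x+x^2).$$
Therefore,
$$\sum_{\text{high}}w_\beta\le e^{CD}2^{-(r-1/2)J}.\tag{4}$$

**Step 3: covering.** Since $\|v\|^2\le2D$ on $\mathcal E$, the diameter of $\mathcal K$ is at most $2e^D$. Let $F$ be a finite subset of $\mathcal K$ inside a ball of radius $\delta\le4e^D$. On each block, a linear functional has the same supremum over $\mathcal K$ as over $\Gamma(\mathcal E)$. Using the ball and (3) for the low blocks, and (4) for the high blocks, we obtain
$$E\max_{z\in F}\sum_\beta\langle G_\beta,z_\beta\rangle\le e^{CD}\{\delta2^{J/2}+2^{-(r-1/2)J}\}.$$
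With $2^J=\max(1,\delta^{-1/r})$, the right side is at most $e^{CD}\delta^{1-1/(2r)}$.

By Sudakov's inequality, the part of $\mathcal K$ inside the ball has a $\delta/2$-net of log-cardinality at most $e^{CD}\delta^{-1/r}$. Apply this successively at the radii $\delta=2^i\varepsilon$, from the diameter down to $i=0$, and sum the geometric series. This covers $\mathcal K$ by balls of radius $\varepsilon/2$. To finish, choose one point of the given subset from each ball that meets it. ∎

## Appendix B. Proof of Theorem 1

For integers $s\ge0$ and $b\ge1$, let $D_{s,b}=(b^2s)^{1/(2r+1)}+b^{1/r}$.

**Lemma 2.** *There is a constant $C_2$ with the following property. The pairs $(\theta,g)$ with $\Lambda\le b$ can be partitioned into at most $\exp(C_2D_{s,b})$ measurable cells. For each cell and every $\varepsilon>0$, the mixtures $p_G=\int f^{\otimes s}\,dG$ over that cell have a Hellinger $\varepsilon$-net of log-cardinality at most $\exp(C_2D_{s,b})\,\varepsilon^{-1/r}$.*

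*Proof.* The case $s=0$ is trivial. Otherwise, write $D=D_{s,b}$ and $\eta=(\delta_0/2)\,bD^{-r}$. Then
$$\eta\le\delta_0/2,\qquad sb^2D^{-2r}\le D.\tag{5}$$

**Step 1: the cells.** A Hölder ball of radius $b$ has log-covering number at most $C(b/\eta)^{1/r}$ in the supremum norm (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence there is a partition into at most $e^{CD}$ cells, in each of which $(\theta,\log g)$ is uniformly within $\eta$ of one member $(\theta_0,\log g_0)$.

Fix a cell, and let $f_0$ be the density of this member. Put $f_-(t,x)=e^{-1}g_0(t)\varphi_-\{x\mid\theta_0(t)\}$, so that $f\ge f_-$ throughout the cell. We work in the Hilbert space with squared norm $\|v\|^2=\int v^2/f_-$. Let
$$v_f=f-f_0=g_0\big[(g/g_0-1)\varphi(\cdot\mid\theta)+\{\varphi(\cdot\mid\theta)-\varphi(\cdot\mid\theta_0)\}\big].$$
Condition (A2) for orders 0 and 1, Minkowski's inequality, and $\int g_0=1$ give
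$$\|v_f\|\le C\eta.\tag{6}$$

**Step 2: linear approximation.** We claim that, for each $j\ge1$, there is a subspace $V_j$ such that every $f$ in the cell satisfies
$$\dim V_j\le Cj,\qquad\operatorname{dist}(f,V_j)\le Cbj^{-r}.\tag{7}$$

Let $\chi$ be smooth, equal to 1 on $\{|\delta|\le\delta_0/2\}$, and supported in $\{|\delta|\le\delta_0\}$. On $[-\pi,\pi]^p$, expand
$$\chi(\delta)\varphi(x\mid\vartheta+\delta)=\sum_{\omega\in\mathbb Z^p}e^{\mathrm i\omega^\top\delta}\,\Psi_\omega(x,\vartheta).$$
By integration by parts and (A2), the quantity $\sup_{\vartheta\in\Theta}\int|\Psi_\omega|^2/\varphi_-\,d\mu$ decays faster than every power of $|\omega|$. Moreover,
$$f(t,x)=\sum_\omega a_\omega(t)\,g_0(t)\Psi_\omega\{x,\theta_0(t)\},\qquad a_\omega=\frac g{g_0}\,e^{\mathrm i\omega^\top(\theta-\theta_0)}.$$

Rescale any subinterval of length $b^{-1/r}$ to unit length. The functions $\theta-\theta_0$ and $\log(g/g_0)$ then have supremum norm at most 1 and top-order Hölder constant at most 2. Their full Hölder norms are therefore bounded by a constant, and the rescaled $a_\omega$ has Hölder norm at most $C(1+|\omega|)^{r+1}$.

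It follows that, for every integer $i\ge0$, the function $a_\omega$ is uniformly within
$$C(1+|\omega|)^{r+1}\,b\,(1+i)^{-r}$$
of a piecewise polynomial of degree less than $r$ on $i$ equal intervals. For $i\ge b^{1/r}$ use Taylor's theorem, and for $i<b^{1/r}$ use the zero function.

Take $i=i_\omega=\lfloor j(1+|\omega|)^{-p-1}\rfloor$, so that $\sum_\omega i_\omega\le Cj$. Let $V_j$ be spanned by the real and imaginary parts of these piecewise polynomials multiplied by $g_0\Psi_\omega$. By the rapid decay of $\Psi_\omega$, the errors sum to at most $Cbj^{-r}$. This proves (7).

Now let $\overline V_\ell=\sum_{i\le\ell}V_{\lceil D\rceil2^i}$, and put $H_0=\overline V_0$ and $H_\ell=\overline V_\ell\ominus\overline V_{\ell-1}$. Then $\dim H_\ell\le CD2^\ell$. By (6) and (7), $v_f$ is the sum of its components in these spaces, and its component in $H_\ell$ has norm at most $CbD^{-r}2^{-r\ell}$. By (5), the vectors $\sqrt{2s}\,v_f$ belong to the set $\mathcal E$ of Lemma 1, with $CD$ in place of $D$.

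**Step 3: the Hellinger distance.** Fix $f_*$ in the cell, and define the kernel $k_*(f,f')=\int ff'/f_*$. For a finite signed measure $\nu$ on the cell, let $a$ be its total mass and let $v=\int v_f\,d\nu$. The function $v-av_{f_*}$ integrates to zero, so
$$\iint k_*\,d\nu\,d\nu=\int\frac{(af_0+v)^2}{f_*}=a^2+\int\frac{(v-av_{f_*})^2}{f_*}\le(1+C\eta^2)(a^2+2\|v\|^2).$$
Thus $0\preceq k_*\preceq(1+C\eta^2)(1+2\langle v_f,v_{f'}\rangle)$ in the order of positive semidefinite kernels.

By the Schur product theorem, this order is preserved under pointwise powers, and every power of $\langle v_f,v_{f'}\rangle$ is positive semidefinite. Since $\binom si\le s^i/i!$ and $s\eta^2\le D$,
$$k_*^s\preceq e^{CD}\exp\{2s\langle v_f,v_{f'}\rangle\}.$$
These kernels are bounded and continuous, so the inequality may be integrated against any finite signed measure.

Let $G$ and $G'$ be distributions on the cell, and take $\nu=G-G'$. Jensen's inequality gives $1/p_G\le\int(1/f_*^{\otimes s})\,dG(f_*)$. Hence
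$$h^2(p_G,p_{G'})\le\int\frac{(p_G-p_{G'})^2}{p_G}\le\sup_{f_*}\iint k_*^s\,d\nu\,d\nu\le e^{CD}\Big\|\int\Gamma(\sqrt{2s}\,v_f)\,d(G-G')\Big\|^2 .$$
The integrals with respect to $G$ and $G'$ belong to $\mathcal K$, so Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* Label a patient by $\iota=(Z,Y,N,\Lambda,\text{cell})$, and write $D_\iota=D_{N,\Lambda}$. Increase $C_2$ so that at most $\exp(C_2D_{s,b})$ labels have $(N,\Lambda)=(s,b)$. Set $C_0=(6r+2)C_2$.

Each $P\in\mathcal P(A)$ has density $\sum_\iota w_\iota p_\iota$, where $w_\iota$ is the probability of the label and $p_\iota$ is a mixture over one cell. By (1),
$$w_\iota\le\overline w_\iota:=A\exp(-C_0D_\iota).$$

The possible functions $\sqrt{w_\iota p_\iota}$ can be covered in $L^2$, at any radius $u>0$, with log-cardinality at most
$$C\exp(C_2D_\iota)\big(\sqrt{\overline w_\iota}/u\big)^{1/r}.$$
If $u\ge\sqrt{\overline w_\iota}$, the zero function suffices. Otherwise, discretize $\sqrt{w_\iota}$ in steps of $u/2$, and apply Lemma 2 at radius $u/(2\sqrt{\overline w_\iota})$.

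Choose $u_\iota=\varepsilon\exp(-C_2D_\iota)$, and note that $\Sigma:=\sum_{s,b}\exp(-C_2D_{s,b})$ is finite. We have $h^2(\sum_\iota a_\iota,\sum_\iota a'_\iota)\le\sum_\iota h^2(a_\iota,a'_\iota)$ for nonnegative functions $a_\iota$ and $a_\iota'$. The product of the covers therefore has radius at most $\varepsilon\sqrt\Sigma$. Its log-cardinality is at most
$$C\Big(\frac{\sqrt A}\varepsilon\Big)^{1/r}\sum_{s,b}\exp\Big\{\Big(2C_2+\frac{C_2}r-\frac{C_0}{2r}\Big)D_{s,b}\Big\}=C\,\Sigma\Big(\frac{\sqrt A}\varepsilon\Big)^{1/r}.$$
Choose a member of $\mathcal P(A)$ from each ball that contains one, and rescale $\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

Let $P'$ and $P''$ be distributions of $(W,Y)$, and let $S$ be a function of $W$. Let $a',a''$ be the densities of $S$, and let $\rho',\rho''$ be the conditional probabilities of $Y=1$ given $S$. Marginalization does not increase $h$, so
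$$\|\sqrt{a'}(\sqrt{\rho'}-\sqrt{\rho''})\|_2\le\|\sqrt{a'\rho'}-\sqrt{a''\rho''}\|_2+\|\sqrt{a''}-\sqrt{a'}\|_2\le2h(P',P'').$$
Consequently,
$$\|\rho'-\rho''\|_{L^2(P')}\le4h(P',P'').\tag{8}$$

Let $q$ and $\rho$ be the true marginal density and regression function. Put $x=n\varepsilon_n^2=(An)^{1/(2r+1)}$. By Theorem 1, $\log|\mathcal Q|\le Cx$.

**The marginal density.** For a finite family and any true density, the rho-estimator satisfies, with probability at least $1-e^{-x}$,
$$h^2(q,\widehat q)\le C\Big\{\min_Qh^2(q,q_Q)+\frac{1+\log|\mathcal Q|+x}n\Big\}$$
(Baraud, Birgé, and Sart 2017; Baraud and Birgé 2018). The right side is at most $C\varepsilon_n^2$.

**The regression function.** Let $L_Q=O[\{Y-\rho_Q(W)\}^2-\{Y-\rho(W)\}^2]$. By (A3),
$$EL_Q=E[O\{\rho_Q(W)-\rho(W)\}^2],\qquad|L_Q|\le1,\qquad EL_Q^2\le4EL_Q .$$
Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-x}$, the sample mean of each $L_Q$ is within $EL_Q/2+Cx/n$ of its expectation. By (8), $\min_QEL_Q\le16\varepsilon_n^2$. Hence
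$$\pi_0\|\widehat\rho-\rho\|_{L^2(P)}^2\le3\min_QEL_Q+Cx/n\le C\varepsilon_n^2 .$$

For $C_1$ large enough, we have thus shown that, with probability at least $1-3e^{-x}$,
$$4h(q,\widehat q)+\|\widehat\rho-\rho\|_{L^2(P)}\le\Delta_n.\tag{9}$$
This event does not involve the decision times, the costs, or the budget. We work on it from now on.

**Part (a).** Condition on any auxiliary randomization, and take $S=(k^*,\mathcal S_{k^*})$. Let $P'$ have marginal density $q$ and regression function $\widehat\rho$, and put $\rho'=P'(Y=1\mid S)$. Jensen's inequality gives $\|\rho'-\rho_{k^*}\|\le\|\widehat\rho-\rho\|$ in $L^2(P)$. Since $h(P',\widehat P)=h(q,\widehat q)$, inequality (8) gives $\|\rho'-\widehat\rho_{k^*}\|\le4h(q,\widehat q)$. Now apply (9).

**Part (b).** The total variation distance between $P$ and $\widehat P$ is at most $h(q,\widehat q)+\|\widehat\rho-\rho\|\le\Delta_n$. The error and the cost of any rule therefore differ by at most $\Delta_n$ under the two distributions. Following a rule only with probability $B/(B+\Delta_n)$ multiplies its cost by that factor and adds at most $\Delta_n/B$ to its error.

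Apply this operation to any $d$ with $\mathcal C(d)\le B$. Under $\widehat P$, the resulting rule is feasible and has error at most $M(d)+\Delta_n+\Delta_n/B$. By the choice of $\widetilde d_B$,
$$M(\widetilde d_B)\le M^*(B)+3\Delta_n+\Delta_n/B,\qquad\mathcal C(\widetilde d_B)\le B+\Delta_n .$$
Applying the operation to $\widetilde d_B$ gives $\mathcal C(\widehat d_B)\le B$ and $M(\widehat d_B)\le M^*(B)+5\Delta_n/B$. ∎

## Appendix D. Proof of Theorem 3

Let $V$ be a uniform random sign. A *test* $\xi$ is a randomized $\{0,1\}$-valued function of the visits in $[0,\tau]$. Its advantage is
$$\operatorname{adv}(\xi)=P(\xi=1\mid V=1)-P(\xi=1\mid V=-1).$$

**Lemma 3.** *Under the sampling scheme of $\mathcal G_m$, there is a finite family of distributions $P_\sigma$ of $(X,V)$ in which $X$ vanishes on $[\tau,1]$ and has Hölder norm at most $1/2$. There are tests $\xi_\sigma$ with $P_\sigma(\xi_\sigma=1)=1/2$ such that every test $\widehat\xi$ learned from $n$ records labeled by $V$ satisfies*
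$$\operatorname{average}_\sigma\big\{\operatorname{adv}_\sigma(\xi_\sigma)-E_\sigma\operatorname{adv}_\sigma(\widehat\xi)\big\}\ge c\,\zeta_c(n,m).$$

*Proof.* The positive constants $\kappa_1,\kappa_2,\dots$ depend only on $r$ and $\tau$. Fix a smooth nonzero bump with values in $[0,1]$ and support in $(0,1)$. A *$J$-bump signal* on an interval of length $\tau/2$ places a rescaled bump, with a sign and a common amplitude, on each of $J$ equal bins. Its Hölder norm is at most $1/4$ if the amplitude is at most $\kappa_1J^{-r}$.

**Step 1: recognizable subgroups.** Put $D=m^{1/(2r+1)}$ and $J_0=\lfloor\kappa_2D\rfloor$, and let $H=\lceil e^{J_0/8}\rceil$. If $J_0=0$, take $X_1=0$. Otherwise, the Varshamov–Gilbert argument gives $H$ sign vectors of length $J_0$ that differ pairwise in at least $J_0/4$ places. Let $X_1,\dots,X_H$ be the corresponding signals on $[0,\tau/2]$, with amplitude $\kappa_1J_0^{-r}$.

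The Hellinger affinity between the records generated by two of these signals is
$$\exp\Big[-m\int\big\{1-e^{-(X_i-X_{i'})^2/8}\big\}\Big]\le\exp(-\kappa_3mJ_0^{-2r})\le\exp(-\kappa_3\kappa_2^{-2r}D),$$
where $\kappa_3$ does not depend on $\kappa_2$. The maximum likelihood estimate $\widehat I$ of the subgroup, based on $[0,\tau/2]$, errs with probability at most $H-1$ times this bound. Choose $\kappa_2$ so small that the product is at most $1/2$ for all $D\ge1$.

**Step 2: a weak signal within each subgroup.** For a constant $\beta\in(0,1]$ to be chosen, put
$$\zeta=\min\{1,(H/n)^{r/(2r+1)}\},\qquad J=\lceil\zeta^{-1/r}\rceil,\qquad\delta=\beta\zeta/\sqrt m .$$
For small $\beta$, we have $\delta\le\kappa_1J^{-r}$. Given $\sigma\in\{-1,1\}^{H\times J}$, let $u_i$ be the $J$-bump signal on $[\tau/2,\tau]$ with amplitude $\delta$ and signs $\sigma_{i1},\dots,\sigma_{iJ}$. Under $P_\sigma$, the subgroup $I$ is uniform and independent of $V$, and
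$$X=X_I+Vu_I.$$

**Step 3: the test that knows $\sigma$.** Let $\xi_\sigma$ indicate that $\sum_ju_{\widehat I}(U_j)\widetilde X_j>0$, with ties broken by a fair coin. By symmetry, $P_\sigma(\xi_\sigma=1)=1/2$.

The event $\widehat I\ne I$ contributes zero to the advantage after averaging over $\sigma$. This is because reversing the signs of $u_{\widehat I}$ reverses the test without changing the patient's distribution.

Given $I$, the records on the two halves of $[0,\tau]$ are independent. The advantage conditional on $\widehat I=I$ is thus $E\{2\Phi(S)-1\}$, where $S^2=\sum_ju_I(U_j)^2$ and $\Phi$ is the standard normal distribution function. We have
$$ES^2=\kappa_4\beta^2\zeta^2,\qquad\operatorname{var}(S^2)\le\delta^2ES^2\le(ES^2)^2/\kappa_4,$$
with $\kappa_4\le1$. By the Paley–Zygmund inequality and Step 1, the average advantage of $\xi_\sigma$ is at least $\kappa_5\beta\zeta$.

**Step 4: learned tests.** Give $\sigma$ the uniform prior, and reveal the subgroups of the training patients and of the new patient. We use the following fact. If $\epsilon$ is a uniform sign and $T\mid\epsilon\sim N(\epsilon s,1)$, then $E(\epsilon\mid T)=\tanh(sT)$, and
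$$E\tanh^2(sT)\le\min\{1,s^2(1+s^2)\}\le2s^2.\tag{10}$$

The training likelihood factors over the pairs $(i,j)$, so the signs $\sigma_{ij}$ are independent under the posterior. By (10), their posterior means $\mu_{ij}$ satisfy
$$E\mu_{ij}^2\le\frac{2nm\delta^2}{HJ}\le2\beta^2\,\frac nH\,\zeta^{2+1/r}\le2\beta^2 .$$

Condition on the training data and on the new patient's subgroup and visit times. Given $V$, the bins are independent. Let $s_j^2$ be the contribution of bin $j$ to $S^2$. The sufficient statistic in this bin has density $1+V\mu_{Ij}\tanh(s_jT)$ relative to the equal mixture of $N(s_j,1)$ and $N(-s_j,1)$. By (10), the affinity between $V=1$ and $V=-1$ in this bin is at least $1-2\mu_{Ij}^2s_j^2$.

The squared total variation distance between the two conditional distributions of the record is therefore at most $4\sum_j\mu_{Ij}^2s_j^2$. The new visit times are independent of the training data, so this has expectation at most $8\beta^4\zeta^2$. The average advantage of $\widehat\xi$ is thus at most $3\beta^2\zeta$.

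Taking $\beta\le\kappa_5/6$ and using $H\ge e^{(\kappa_2D-1)/8}$ proves the lemma. ∎

*Proof of Theorem 3(a).* Put $Y=(1+V)/2$. Visits after $\tau$ are independent noise. The declaration of any sequential rule is therefore a test, with error $(1-\operatorname{adv})/2$. The rule that waits until $t_k$ and applies $\xi_\sigma$ meets the budget, so Lemma 3 gives the first bound.

The classifier $I(\widehat\rho_K>1/2)$ exceeds the Bayes error by at most $2\|\widehat\rho_K-\rho_K\|_{L^2(P)}$. Lemma 3 and Jensen's inequality then give the second bound.

*Proof of Theorem 3(b).* Apply Lemma 3 with $\tau=1/2$. Let $Y$ be an independent fair binary variable. Add $I(V=1)(2Y-1)\psi$ to the trajectory, where $\psi$ is a fixed nonzero bump on $(1/2,1)$ with Hölder norm at most $1/2$. The training data can be simulated from those of Lemma 3 without knowing $\sigma$.

For every $\sigma$, the risk equals $1/2$ at times 0 and $1/2$. At time 1, a Bayes classifier is given by the sign of $\sum_j\psi(U_j)\widetilde X_j$. Write its error given $V=1$ as $1/2-\gamma$. Since $m\ge1$, the gain $\gamma\le1/2$ is bounded below by a positive constant. Given $V=-1$, every classifier has error $1/2$.

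For a rule $d$, let $\xi$ indicate that it continues past time $1/2$. Then
$$M(d)\ge\tfrac12-\gamma P(\xi=1,V=1)=\tfrac12-\gamma\{\mathcal C(d)/2+\operatorname{adv}_\sigma(\xi)/4\}.$$
Equality holds for the rule that continues according to $\xi_\sigma$ and then uses the Bayes classifier, and that rule costs exactly $1/2$. Hence
$$\mathrm{Reg}_{1/2}(d)\ge\frac\gamma4\{\operatorname{adv}_\sigma(\xi_\sigma)-\operatorname{adv}_\sigma(\xi)\},$$
and Lemma 3 completes the proof. ∎
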